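\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\Vl}{\underline V}
\newcommand{\Vu}{\overline V}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\sign}{\operatorname{sign}}

\title[Extreme mass of quasi-copulas on arbitrary sets]{The mass distribution of $d$-quasi-copulas beyond boxes: extreme values on arbitrary Borel sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A quasi-copula assigns a volume to every box, but need not induce a signed measure. We study its mass on other sets, defined through checkerboard approximations. For every Borel set we prove a Kantorovich-type formula for the least possible mass; when finite, this value is attained by an integer-valued decomposition of the set. For a set with closure in the open unit cube, the approximate masses are bounded for every quasi-copula exactly when the set is a signed sum of tubes with box-shaped sections and summable lengths. They converge for every quasi-copula exactly when the set is a signed sum of boxes with summable widths. The mass of a convex body is either unbounded in both directions or at most $d2^{d-2}$ in absolute value. A geometric criterion separates the two cases, and the constant is asymptotically sharp.
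\end{abstract}
\maketitle

\section{Introduction}

Copulas describe the dependence in a random vector separately from its margins. When the dependence is only partly known, one works with pointwise bounds for a family of copulas, and these bounds are quasi-copulas \cite{ANS}. It is customary to speak of the mass distribution of a quasi-copula. However, this mass may be negative, and it need not even be a signed measure \cite{NQRU10,FRU}. The definition provides it only on finite unions of boxes.

How large the mass of a box can be is Open Problem 5 of the survey \cite{AMB}. The cases $d=2,3,4$ were treated in \cite{NQRU02,DDU,UF}. Bel\v sak, Omladi\v c, Vuk and Zalar \cite{BOVZ} reduced the problem to linear programs on grids and observed exponential growth in the dimension, and a solution for all $d$ followed in \cite{OVZ}. Most events of interest, such as a ranking of the variables or a bound on their sum, are not boxes. In this paper we ask to which events quasi-copulas assign a mass at all, and what its extreme values are.

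Fix $d\ge2$. A function $Q:[0,1]^d\to[0,1]$ is a \emph{$d$-quasi-copula} if it has the following properties.
\begin{enumerate}
\item[(BC)] $Q(u)=0$ if some coordinate of $u$ is $0$, and $Q(u)=u_i$ if $u_j=1$ for all $j\ne i$.
\item[(MC)] $Q(u)\le Q(v)$ whenever $u\le v$.
\item[(LC)] $|Q(u)-Q(v)|\le\sum_i|u_i-v_i|$ for all $u,v$.
\end{enumerate}
Vectors are compared coordinatewise. The set $\cQ_d$ of $d$-quasi-copulas is convex and compact in the uniform norm, and it contains $\Pi(u)=u_1\cdots u_d$. For $\sigma\in\{-1,1\}^d$ put $\sign(\sigma)=\sigma_1\cdots\sigma_d$. The \textbf{$Q$-volume} of a box $\cB=\prod_i[a_i,b_i]$ is
\begin{equation}\label{eq:box}
V_Q(\cB)=\sum_\sigma\sign(\sigma)\,Q(x_\sigma),
\end{equation}
where the $i$-th coordinate of $x_\sigma$ is $b_i$ if $\sigma_i=1$ and $a_i$ otherwise.

Call $Q\in\cQ_d$ \emph{regular} if $Q(u)=\int_{[0,u]}\rho_Q$ for a bounded Borel function $\rho_Q$, and let $\cR_d$ be the set of regular quasi-copulas. For these we write $V_Q(f)=\int f\rho_Q$ and $V_Q(A)=V_Q(1_A)$. For an arbitrary $Q\in\cQ_d$, divide the cube into $n^d$ equal \emph{cells} and let $Q^{(n)}$ be the function that agrees with $Q$ at the grid points and is multilinear on each cell, as in \cite[Section 2]{BOVZ}. Then $Q^{(n)}\in\cR_d$ and $\|Q^{(n)}-Q\|_\infty\le d/n$. With $\lambda$ denoting Lebesgue measure,
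\begin{equation}\label{eq:riemann}
V_{Q^{(n)}}(A)=\sum_{\text{cells }c}\frac{\lambda(A\cap c)}{\lambda(c)}\,V_Q(c).
\end{equation}
These are the Riemann sums for the mass of $A$. They converge to $V_Q(A)$ if $Q$ is regular or $A$ is a box. They converge to $\mu(A)$ if $Q$ induces a signed measure $\mu$ with $|\mu|(\partial A)=0$. The \textbf{extreme masses} of a Borel set $A\subseteq[0,1]^d$ are
\[
\Vl(A)=\inf_{Q\in\cR_d}V_Q(A),\qquad \Vu(A)=\sup_{Q\in\cR_d}V_Q(A)=1-\Vl([0,1]^d\setminus A).
\]
We define $\Vl(f)$ for functions in the same way. For a box these are the extreme volumes over all of $\cQ_d$.

We prove an exact dual formula for $\Vl(A)$, valid for every Borel set in every dimension. Among the sets with closure in $(0,1)^d$, we then identify those for which the sums \eqref{eq:riemann} are bounded for every $Q$, and those for which they converge for every $Q$. For convex bodies the answer is geometric. For instance, when $d\ge3$, a ball or an event $\{u_1+\dots+u_d\le t\}$ with $0<t<d$ can carry any real mass, while a convex body with bounded mass never carries more than $d2^{d-2}$.

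Earlier work passes beyond boxes in two other ways. One restricts the quasi-copula to those inducing a signed measure; see \cite{DKS,St}. The other defines an integral against any quasi-copula through integration by parts \cite{Ta,LP,An}, which requires the integrand to induce a signed measure. For copulas, the extreme probabilities of a set are given by Kellerer's duality \cite{Ke}, which is the model for Theorem \ref{thm:dual}; see also \cite{CW}. Linear programming duality was applied to boxes in \cite{OVZ}. Our series of boxes resemble the sums of dipoles in the theory of minimal connections \cite{BCL,Po}.

The paper is arranged as follows. In Section \ref{sec:relax} we relax the problem to linear programs on random grids, and deduce the dual formula (Theorem \ref{thm:dual}) and the two characterizations (Theorem \ref{thm:structure}). In Section \ref{sec:convex} we solve the boundedness problem for convex bodies (Theorem \ref{thm:convex}) and show that the bound is asymptotically sharp (Theorem \ref{thm:sharp}).

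\section{Relaxation of the problem to random grids}\label{sec:relax}

We first state the two main results of this section. All sets and functions are Borel, and identities between functions are understood almost everywhere. We write $x_{-i}$ for the vector $x$ without its $i$-th coordinate, $e_i$ for the $i$-th unit vector, and $\mathbf 1=(1,\dots,1)$.

For an index $i$ and a map $\gamma:[0,1]\to[0,1]^{d-1}$ let
\[
E_i(\gamma)=\{x\in[0,1]^d:\ x_{-i}\le\gamma(x_i)\}.
\]
The sets $E_i(\gamma)$ and their complements in the cube are called \emph{basic}. An example is the event that $\varphi_i(x_i)$ is the largest of the risks $\varphi_1(x_1),\dots,\varphi_d(x_d)$, where the $\varphi_j$ are increasing.

\begin{theorem}\label{thm:dual}
For a Borel set $A\subseteq[0,1]^d$ the following statements are equivalent:
\begin{enumerate}
\item For every $Q\in\cQ_d$ the sequence $V_{Q^{(n)}}(A)$ is bounded below.
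\item $\Vl(A)>-\infty$.
\item There are integrable functions $h_i:[0,1]\to\mathbb Z$ and countably many basic sets $F_k$ such that
\begin{equation}\label{eq:rep}
1_A(x)=\sum_{i=1}^dh_i(x_i)+\sum_k1_{F_k}(x).
\end{equation}
\end{enumerate}
In this case
\[
\Vl(A)=\max\sum_{i=1}^d\int_0^1h_i(t)\dd t,
\]
where the maximum is over all representations \eqref{eq:rep} and is attained.
\end{theorem}

\begin{ex}
Let $d=2$ and $I=[\frac13,\frac23]$. Then
\[
1_{I\times I}(x)=-1_I(x_1)+1_{I\times[0,2/3]}(x)+1_{I\times[1/3,1]}(x).
\]
This certifies the value $-\frac13$ from \cite{NQRU02}. For $d=3$ and $A=\{x_1\le x_2\le x_3\}$ we have
\[
1_A=-1+1_{\{x_1\le x_2\}}+1_{\{\max(x_1,x_3)>x_2\}}.
\]
Both sets on the right are basic with $i=2$, so $\Vl(A)\ge-1$.\hfill$\blacksquare$
\end{ex}

A \emph{tube} is a set
\[
T=\{x:\ x_i\in S,\ \alpha(x_i)\le x_{-i}\le\beta(x_i)\},
\]
given by an index $i$, a set $S\subseteq[0,1]$ and maps $\alpha\le\beta$ from $S$ to $[0,1]^{d-1}$. Its \emph{length} is $\ell(T)=\lambda(S)$. The \emph{width} $w(\cB)$ of a box is the length of its shortest side. Thus a box is a tube of length $w(\cB)$.

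\begin{theorem}\label{thm:structure}
Let $A$ be a Borel set with closure in $(0,1)^d$.
\begin{enumerate}
\item[(a)] The sequence $V_{Q^{(n)}}(A)$ is bounded for every $Q\in\cQ_d$ if and only if
\[
1_A=\sum_ks_k1_{T_k},\qquad s_k\in\{-1,1\},\qquad\sum_k\ell(T_k)<\infty,
\]
for some tubes $T_k$. This is also equivalent to $\Vl(A)>-\infty$, and to $\Vu(A)<\infty$.
\item[(b)] The sequence $V_{Q^{(n)}}(A)$ has a finite limit for every $Q\in\cQ_d$ if and only if
\[
1_A=\sum_ks_k1_{\cB_k},\qquad s_k\in\{-1,1\},\qquad\sum_kw(\cB_k)<\infty,
\]
for some boxes $\cB_k$. The limit is then $\sum_ks_kV_Q(\cB_k)$.
\end{enumerate}
\end{theorem}

Since $\lambda(T)\le\ell(T)$, both series converge absolutely in $L^1$. The proofs need five auxiliary results. The first records what the axioms say about basic sets and tubes. For $Q\in\cR_d$ we always use the following version of the partial derivative, where the $i$-th argument of $\rho_Q$ is written first:
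\[
\partial_iQ(x)=\int_{[0,x_{-i}]}\rho_Q(x_i,y)\dd y .
\]

\begin{lemma}\label{lem:basic}
Let $Q\in\cR_d$. For almost every $t$ we have $0\le\partial_iQ(x)\le1$ at all points $x$ with $x_i=t$. Moreover,
\[
V_Q(h(x_i))=\int_0^1h,\qquad0\le V_Q(F)\le1,\qquad|V_Q(T)|\le2^{d-2}\ell(T)
\]
for every integrable $h$, every basic set $F$ and every tube $T$.
\end{lemma}

\begin{proof}
For each rational $x_{-i}$, the first claim holds for almost every $t$ by (MC) and (LC). It extends to all $x_{-i}$ by continuity. By (BC), $\int\rho_Q(t,y)\dd y=1$ for almost every $t$, which gives the formula for $h$. By Fubini's theorem, $V_Q(E_i(\gamma))=\int_0^1\partial_iQ(t,\gamma(t))\dd t\in[0,1]$, and so the mass of the complement lies in $[0,1]$ too. The integral of $\rho_Q$ over a section of $T$ is a signed sum of values of $\partial_iQ$, with $2^{d-2}$ terms of each sign.
\end{proof}

The next proposition solves the problem on a grid.

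\begin{proposition}\label{prop:grid}
Let $f$ be integer-valued and constant on the cells of side $1/n$. Then the infimum $\Vl(f)$ is attained, and
\[
f(x)=\sum_ih_i(x_i)+\sum_k1_{F_k}(x),\qquad\sum_i\int_0^1h_i=\Vl(f),
\]
with integer-valued step functions $h_i$ and finitely many basic sets $F_k$ defined by step functions $\gamma$.
\end{proposition}

\begin{proof}
Take as variables $q(z)=Q(z/n)$, $z\in\{1,\dots,n\}^d$, and put $q(z)=0$ if some $z_i=0$. For each $z$ and $i$ consider the box
\[
R=\{x:\ (z_i-1)/n\le x_i\le z_i/n,\ 0\le x_{-i}\le z_{-i}/n\},
\]
and the slab $S_R\supseteq R$ obtained by letting $x_{-i}$ range over $[0,1]^{d-1}$. The volume of $R$ is $V(R)=q(z)-q(z-e_i)$. Every quasi-copula satisfies
\begin{equation}\label{eq:LP}
0\le V(R)\le1/n\ \text{ for all }R,\qquad V(S)=1/n\ \text{ for all slabs }S.
\end{equation}
Conversely, the piecewise multilinear extension of a solution of \eqref{eq:LP} lies in $\cR_d$, since its partial derivatives are convex combinations of the numbers $nV(R)$. Hence $\Vl(f)$ is the minimum, subject to \eqref{eq:LP}, of a linear form in $q$ with integer coefficients.

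Each row of the constraint matrix has at most one entry $1$, at most one entry $-1$, and zeros elsewhere. Such a matrix is totally unimodular, so the dual program has an integer optimal solution \cite[Chapter 19]{Sch}. The cell volumes are independent linear forms in $q$. The dual solution therefore consists of integers $\alpha_R,\beta_R\ge0$ and $\theta_S$ with
\[
f=\sum_R(\alpha_R-\beta_R)1_R+\sum_S\theta_S1_S,\qquad
\Vl(f)=\frac1n\Big(\sum_S\theta_S-\sum_R\beta_R\Big).
\]
In the terms with $\beta_R$, substitute $-1_R=1_{S_R\setminus R}-1_{S_R}$, and collect all slabs into the functions $h_i$. The sets $R$ and $S_R\setminus R$ are basic up to null sets: outside the slab take $\gamma=0$ and $\gamma=\mathbf 1$, respectively.
\end{proof}

We need to approximate a set by unions of cells without losing control of its extreme mass. This is done by sampling. Let $\xi_{i,k}$, $1\le i\le d$, $1\le k\le n$, be independent and uniform on $((k-1)/n,k/n)$. The cell $c$ with index $(k_1,\dots,k_d)$ contains the uniformly distributed point $\xi_c=(\xi_{1,k_1},\dots,\xi_{d,k_d})$. Let $U_n$ be the union of the cells $c$ with $\xi_c\in A$.

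\begin{lemma}\label{lem:sample}
We have $\EE\lambda(U_n\triangle A)\to0$. If a quasi-copula $Q_U\in\cR_d$ is assigned to each union $U$ of cells of side $1/n$, then there is $\bar Q\in\cR_d$ that agrees with $\EE Q_{U_n}$ at the grid points and satisfies
\[
V_{\bar Q}(A)=\EE\,V_{Q_{U_n}}(U_n).
\]
\end{lemma}

\begin{proof}
With $p_c=\lambda(A\cap c)/\lambda(c)$ we have
\[
\EE\lambda(U_n\triangle A)=\sum_c2p_c(1-p_c)\lambda(c)=\Big\|1_A-\sum_cp_c1_c\Big\|_1\to0 .
\]
Define a signed measure by $\mu(F)=\EE\sum_cV_{Q_{U_n}}(c)\,1_F(\xi_c)$. Since $|\mu(F)|\le2^dn^d\lambda(F)$, it has a bounded density, and $\mu(A)=\EE V_{Q_{U_n}}(U_n)$. Its distribution function is
\[
\bar Q(u)=\EE\,Q_{U_n}\big(m_1(u_1),\dots,m_d(u_d)\big),\qquad m_i(t)=\tfrac1n\#\{k:\xi_{i,k}\le t\}.
\]
The functions $m_i$ are nondecreasing, fix the grid points, and satisfy $\EE m_i(t)=t$. In particular $\EE|m_i(t)-m_i(t')|=|t-t'|$. Hence $\bar Q$ inherits (BC), (MC) and (LC), and it has the stated values on the grid.
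\end{proof}

The following lemma allows us to pass to the limit on a single section.

\begin{lemma}\label{lem:closed}
Consider functions on $(0,1)^{d-1}$ of the form
\begin{equation}\label{eq:fibre}
g(y)=\#\{k:\ y\le u_k\}+\#\{k:\ y\not\le v_k\},\qquad u_k,v_k\in[0,1]^{d-1}.
\end{equation}
If functions $g_n$ of this form, each with finitely many terms, converge almost everywhere to a finite function $g$, then $g$ has this form with countably many terms.
\end{lemma}

\begin{proof}
Write $\min u$ and $\max u$ for the smallest and the largest coordinate of $u$. List the points $u^n_k$ of $g_n$ so that $\min u_k^n$ is nonincreasing in $k$, and continue the list with copies of $0$. List the $v_k^n$ so that $\min v^n_k$ is nondecreasing, and continue with copies of $\mathbf 1$. Along a subsequence, $u^n_k\to u_k$ and $v_k^n\to v_k$ for every $k$.

Given $y$, choose points $y',y''$ at which $g_n$ converges, with $\max y'<\min y$ and $\max y<\min y''$. If $y\le u_k^n$, then $y'\le u_l^n$ for all $l\le k$, so $k\le g_n(y')$. If $y\not\le v_k^n$, then $y''\not\le v_l^n$ for all $l\le k$, so $k\le g_n(y'')$. Thus the indices contributing to $g_n(y)$ are bounded independently of $n$. For almost every $y$, no coordinate of $y$ is a coordinate of any $u_k$ or $v_k$, and we may pass to the limit term by term.
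\end{proof}

Away from the boundary of the cube, basic sets can be traded for tubes.

\begin{lemma}\label{lem:local}
Let $\cB=[\eps,1-\eps]^d$ with $0<\eps<\frac12$. Let $f=\sum_ih_i(x_i)+\sum_k1_{F_k}$ be integrable, with integrable integer-valued $h_i$ and basic $F_k$. Then $f1_{\cB}$ is a signed sum of indicators of tubes of total length at most
\[
\sum_i\|h_i\|_1+2\eps^{1-d}\sum_k\lambda(F_k)<\infty .
\]
If the representation is finite and given by step functions, then $f1_{\cB}$ is a finite signed sum of indicators of boxes whose total width obeys the same bound.
\end{lemma}

\begin{proof}
The identity $h_i=\sum_{m\ge1}(1_{\{h_i\ge m\}}-1_{\{h_i\le-m\}})$ accounts for the first term. If $F=E_i(\gamma)$, then $F\cap\cB$ is a tube over a set $S$ on which $\min\gamma\ge\eps$, so $\lambda(F)\ge\eps^{d-1}\lambda(S)$. If $F$ is the complement of $E_i(\gamma)$, then $F\cap\cB$ is a difference of two nested tubes over subsets of $S=\{\min\gamma<1-\eps\}$, and $\lambda(F)\ge\eps\lambda(S)$. In the case of step functions, cut each tube into boxes along its axis.
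\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem \ref{thm:dual}]
Clearly (2) implies (1). Assume (1). The closed sets
\[
\{Q\in\cQ_d:\ V_{Q^{(n)}}(A)\ge-N\text{ for all }n\},\qquad N=1,2,\dots,
\]
cover $\cQ_d$. By Baire's theorem, one of them contains a closed ball of radius $\eps\in(0,1)$ about some $Q_0\in\cR_d$. For $Q\in\cR_d$ this ball contains $(1-\eps)Q_0+\eps Q$. Letting $n\to\infty$ gives $(1-\eps)V_{Q_0}(A)+\eps V_Q(A)\ge-N$, and (2) follows.

If \eqref{eq:rep} holds, then $\sum_k1_{F_k}$ is integrable. For $Q\in\cR_d$, dominated convergence and Lemma \ref{lem:basic} give
\[
V_Q(A)=\sum_i\int h_i+\sum_kV_Q(F_k)\ge\sum_i\int h_i .
\]
It remains to assume $\Lambda:=\Vl(A)>-\infty$ and to find a representation with $\sum_i\int h_i\ge\Lambda$.

\smallskip
\noindent\textbf{Step 1: approximation.}
Apply Lemma \ref{lem:sample} with $Q_U$ minimizing the mass of $U$. Then $\EE\Vl(U_n)=V_{\bar Q}(A)\ge\Lambda$. Choose positive $\delta_n\to0$ with $\EE\lambda(U_n\triangle A)\le\delta_n^2$. Some realization $A_n$ of $U_n$ satisfies
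\[
\Vl(A_n)-\lambda(A_n\triangle A)/\delta_n\ge\Lambda-\delta_n .
\]
Since $\Vl(A_n)\le V_\Pi(A_n)\le1$, we get $1_{A_n}\to1_A$ in $L^1$ and $\Vl(A_n)\ge\Lambda-\delta_n$.

Apply Proposition \ref{prop:grid} to $1_{A_n}$ and group the terms by their axis:
\[
1_{A_n}=\sum_if_i^n,\qquad f_i^n=h_i^n(x_i)+P_i^n+N_i^n .
\]
Here $P_i^n$ collects the sets $E_i(\gamma)$ and $N_i^n$ the complements of such sets. We have $\sum_ih_i^n(x_i)\le1$. After adding integer constants with sum zero, we may therefore assume that $h_i^n\le1$ for every $i$. Since $\sum_i\int h_i^n\ge\Lambda-\delta_n$, the $h_i^n$ are bounded in $L^1$. Consequently so are the nonnegative functions $P_i^n$ and $N_i^n$.

\smallskip
\noindent\textbf{Step 2: strong compactness.}
If $P\ge0$ is monotone in $x_j$ and $0<s<\eps/2$, then telescoping along lines in direction $e_j$ gives
\[
\int_{[\eps,1-\eps]^d}|P(x+se_j)-P(x)|\dd x\le\frac{2s}{\eps}\|P\|_1 .
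\]
The functions $P_i^n$ and $N_i^n$ are monotone in $x_j$ for every $j\ne i$. So the sequence $(f_i^n)_n$ is equicontinuous in $L^1_{\rm loc}((0,1)^d)$ under translations in each direction $j\ne i$. The same holds in direction $i$, because
\[
f_i^n=1_{A_n}-\sum_{j\ne i}f_j^n
\]
and $1_{A_n}$ converges in $L^1$. By the Kolmogorov--Riesz theorem we may pass to a subsequence along which $f_i^n\to f_i$ in $L^1_{\rm loc}$ and almost everywhere, for all $i$. Then $\sum_if_i=1_A$.

\smallskip
\noindent\textbf{Step 3: the limit representation.}
Put $h_i=\limsup_nh_i^n$. Since $h_i^n\le1$, Fatou's lemma gives $\sum_i\int h_i\ge\Lambda$. In particular each $h_i$ is integrable and almost everywhere an integer.

For almost every $t$, the sections $f_i^n(t,\cdot)$ at $x_i=t$ converge almost everywhere to $f_i(t,\cdot)$, and $h_i^n(t)=h_i(t)$ for infinitely many $n$. Along these $n$, Lemma \ref{lem:closed} shows that $f_i(t,\cdot)-h_i(t)$ has the form \eqref{eq:fibre}. By Fubini's theorem, the triples $(t,(u_k)_k,(v_k)_k)$ for which this identity holds almost everywhere form a Borel set. The Jankov--von Neumann theorem \cite[Theorem 18.1]{Kec} provides a Lebesgue measurable choice $t\mapsto(u_k(t),v_k(t))_k$, which we make Borel by changing it on a null set. Hence
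\[
f_i=h_i(x_i)+\sum_k1_{E_i(u_k)}+\sum_k\big(1-1_{E_i(v_k)}\big).
\]
Summing over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
Fix $\cB=[\eps,1-\eps]^d$, $\eps>0$, containing the closure of $A$ in its interior.

(a) By Lemma \ref{lem:basic}, a series of tubes gives $|V_Q(A)|\le2^{d-2}\sum_k\ell(T_k)$ on $\cR_d$, which implies the other three conditions. Conversely, each of these conditions gives, by Theorem \ref{thm:dual}, a representation \eqref{eq:rep} of $A$ or of its complement. Lemma \ref{lem:local} then gives a series for $1_A$ or for $1_{\cB}-1_A$.

(b) Given a series of boxes, we have $V_{Q^{(n)}}(A)=\sum_ks_kV_{Q^{(n)}}(\cB_k)$. The $k$-th term is bounded by $2^{d-2}w(\cB_k)$ and tends to $s_kV_Q(\cB_k)$. This proves one implication and the formula for the limit. Assume now that the limit exists for every $Q$.

\smallskip
\noindent\textbf{Step 1: the limit is continuous in $Q$.}
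Let $X$ be the Banach space of Lipschitz functions on $[0,1]^d$ vanishing at $0$, and let $\mathcal F\subseteq X^*$ be the closed span of the point evaluations, so that $\mathcal F^*=X$. We use the theorem of C\'uth, Doucha and Wojtaszczyk \cite[Theorem 3]{CDW}, based on work of Bourgain, that every weakly Cauchy sequence in $\mathcal F$ has a weak limit in $\mathcal F$.

Let $\nu_n(g)$ be the right side of \eqref{eq:riemann} with $g\in X$ in place of $Q$. Then $\nu_n\in\mathcal F$, and for large $n$ the value $\nu_n(g)$ depends only on $g|_{\cB}$. Take $\chi\in C_c^\infty((0,1)^d)$ equal to $1$ on $\cB$. On the support of $\chi$, the derivatives $\partial_i\Pi$ stay away from $0$ and $1$. Hence $\Pi+\eta\chi g\in\cQ_d$ for small $\eta>0$, and so $\nu_n(g)$ converges for every $g\in X$.

Thus $\nu_n$ converges weakly to some $\nu\in\mathcal F$. On the bounded set $\cQ_d\subseteq X$, the functional $\nu$ is a uniform limit of combinations of point evaluations. It is therefore uniformly continuous there in the uniform norm. Since $\nu(Q)=V_Q(A)$ on $\cR_d$, it follows that
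\[
\omega_n:=\sup|V_Q(A)-V_{Q'}(A)|\longrightarrow0,
\]
where the supremum is over $Q,Q'\in\cR_d$ agreeing on the grid of step $1/n$.

\smallskip
\noindent\textbf{Step 2: uniform approximation by unions of cells.}
For a union $U$ of cells put
\[
\Delta^\pm(U)=\sup_{Q\in\cR_d}\pm\big(V_Q(U)-V_Q(A)\big),\qquad\Delta=\max(\Delta^+,\Delta^-).
\]
These numbers are finite by (a). Fix a sign and let $Q_U$ attain the supremum up to $1/n$. With $Q'=\EE Q_{U_n}\in\cR_d$, Lemma \ref{lem:sample} gives
\[
\EE\Delta^\pm(U_n)\le\pm\big(V_{\bar Q}(A)-V_{Q'}(A)\big)+1/n\le\omega_n+1/n .
\]
Testing with $\Pi$ shows that $\Delta^\pm(U)\ge-\lambda(U\triangle A)$, so $\Delta(U)\le\Delta^+(U)+\Delta^-(U)+\lambda(U\triangle A)$. Hence $\EE\Delta(U_n)\to0$. Also $U_n\subseteq\cB$ for large $n$. We obtain unions of cells $A_m\subseteq\cB$ with
\[
\Delta(A_m)+\lambda(A_m\triangle A)\le2^{-m}.
\]

\noindent\textbf{Step 3: the series.}
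Let $f=1_{A_{m+1}}-1_{A_m}$ and $\delta=2^{1-m}$. Then $\|f\|_1\le\delta$ and $\Vl(f)\ge-\delta$. On a common refinement of the two grids, Proposition \ref{prop:grid} gives $f=H+\sum_k1_{F_k}$ with $H=\sum_ih_i(x_i)$ and $\int H\ge-\delta$. Therefore $\sum_k\lambda(F_k)\le2\delta$ and $\|H\|_1\le3\delta$.

Restricting $H$ to a suitable line in direction $e_i$, we find an integer $c_i$ with $\|h_i+c_i\|_1\le3\delta$. Then $|\sum_ic_i|\le3(d+1)\delta$. Replace each $h_i$ by $h_i+c_i$ and subtract $\sum_ic_i$ from the first of them. This leaves $H$ unchanged and gives $\sum_i\|h_i\|_1\le(6d+3)\delta$. By Lemma \ref{lem:local}, $f=f1_{\cB}$ is a finite signed sum of indicators of boxes, of total width $O(2^{-m})$. The identity $1_A=1_{A_1}+\sum_m(1_{A_{m+1}}-1_{A_m})$ now yields the series.
\end{proof}

\section{Solution to the problem for convex bodies}\label{sec:convex}

In this section $K\subseteq[0,1]^d$ is a convex body, that is, a compact convex set with nonempty interior. It may touch the boundary of the cube. In Subsection \ref{sub:crit} we decide when its mass is bounded, and in Subsection \ref{sub:sharp} we construct bodies whose mass is nearly as large as a bounded mass can be.

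\subsection{Bounded mass problem}\label{sub:crit}
Let $[a_i,b_i]$ be the projection of $K$ to the $i$-th axis. The \emph{oblique boundary} $O(K)$ is the set of points of $K$ that maximize over $K$ some linear form $\theta\cdot x$ with $\theta_1\cdots\theta_d\ne0$. For a box it is the set of vertices.

\begin{theorem}\label{thm:convex}
For a convex body $K\subseteq[0,1]^d$ the following statements are equivalent:
\begin{enumerate}
\item $\Vl(K)>-\infty$.
\item $\Vu(K)<\infty$.
\item $O(K)$ has Hausdorff dimension at most $1$.
\item $|V_Q(K)|\le2^{d-2}\sum_{i=1}^d(b_i-a_i)$ for all $Q\in\cR_d$.
\end{enumerate}
For a polytope they hold if and only if every two-dimensional face is parallel to some coordinate axis.
\end{theorem}

\begin{ex}
Every planar convex body satisfies (3). For $d\ge3$, condition (3) fails for balls and for the sets $\{x\in[0,1]^d:\sum_ix_i\le t\}$ with $0<t<d$. Since $\cR_d$ is convex, their masses take all real values. The ranking event $\{x_1\le x_2\le x_3\}$ has bounded mass. The event $\{x_1\le x_2\le x_3\le x_4\}$ does not, because its face $\{x_1=x_2\le x_3=x_4\}$ is parallel to no axis. By Theorem \ref{thm:dual}, in each unbounded case there is a single quasi-copula whose sums \eqref{eq:riemann} are unbounded below.\hfill$\blacksquare$
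\end{ex}

Write $DG=\partial_1\cdots\partial_dG$, and for an integrable $f$ put
\[
\|f\|_*=\sup\Big\{\Big|\int f\,DG\Big|:\ G\in C_c^\infty(\RR^d),\ |\partial_iG|\le1\text{ for all }i\Big\}.
\]
As in Lemma \ref{lem:basic}, $\|1_T\|_*\le2^{d-1}\ell(T)$ for every tube. The next proposition rests on the fact that points of $O(K)$ at mutual distances of order $\eps$ can each contribute a mass of order $\eps$.

\begin{proposition}\label{prop:nec}
If $\|1_K\|_*<\infty$, then $O(K)$ has Hausdorff dimension at most $1$.
\end{proposition}

\begin{proof}
The reflections $x_i\mapsto1-x_i$ preserve $\|\cdot\|_*$. It therefore suffices to treat, for each integer $M$, the set $O_M$ of points maximizing some $\theta\cdot x$ with $\theta\in[1,M]^d$.

Fix a cube $z+[-r,0]^d\subseteq K$. For $p\in O_M$ and $0<\eps<r$ put $q=p+(\eps/r)(z-p)$. By convexity $q+[-\eps,0]^d\subseteq K$, and $\|q-p\|_\infty\le\eps/r$. Let $x\in K$ satisfy $x\ge q-\eps\mathbf 1$. Then $x_j-p_j\ge-(1+1/r)\eps$ for all $j$. Together with $\theta\cdot(x-p)\le0$, this gives $x_j-p_j\le dM(1+1/r)\eps$. Hence
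\begin{equation}\label{eq:cap}
x\in K,\ x\ge q-\eps\mathbf 1\quad\Longrightarrow\quad x\le q+L\eps\mathbf 1,
\end{equation}
where $L>0$ depends only on $d$, $M$ and $r$.

Choose a smooth $\phi:\RR\to[0,1]$ with support in $[-1,L+1]$, equal to $1$ on $[0,L]$, with $|\phi'|\le2$. Put $G_p(x)=\eps\prod_i\phi((x_i-q_i)/\eps)$. By \eqref{eq:cap}, $DG_p$ vanishes on $K$ outside $q+[-\eps,0]^d$, so $\int_KDG_p=\eps$. The support of $G_p$ lies within distance $C\eps$ of $p$, with $C$ independent of $p$ and $\eps$.

If $N$ points of $O_M$ have mutual distances at least $3C\eps$, the corresponding functions have disjoint supports. Their sum has partial derivatives bounded by $2$, so $N\eps\le2\|1_K\|_*$. Thus $O_M$ is covered by $O(1/\eps)$ balls of radius $3C\eps$, which proves the claim.
\end{proof}

For the converse we extend \eqref{eq:box} to convex bodies. Each vertex of the box is replaced by a point together with $d$ curves.

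\begin{proposition}\label{prop:suff}
Let $O(K)$ have Hausdorff dimension at most $1$. Let $G$ be either a regular quasi-copula, with $DG:=\rho_G$, or a function in $C_c^\infty(\RR^d)$ with $0\le\partial_iG\le1$ on $[0,1]^d$ for all $i$. Then
\[
\Big|\int_KDG\Big|\le2^{d-2}\sum_i(b_i-a_i).
\]
\end{proposition}

\begin{proof}
Fix an interior point $z$ of $K$. For $\sigma\in\{-1,1\}^d$ let
\[
K_\sigma=K-\sum_i[0,\infty)\,\sigma_ie_i .
\]

\noindent\textbf{Step 1: reduction to the sets $K_\sigma$.}
In the smooth case put $\rho=DG$. Otherwise extend $\rho_G$ by zero outside $(0,1]^d$ and put $\rho(x)=\sum_{k\in\{0,1\}^d}(-1)^{k_1+\dots+k_d}\rho_G(x-k)$. In both cases $\rho$ is bounded and compactly supported, and it has integral zero on every line parallel to an axis. On the cube we have $\rho=DG$ and $G(y)=\int_{\{x\le y\}}\rho$.

Every convex set $C$ satisfies
\[
1_C=1_{C+[0,\infty)e_i}+1_{C-[0,\infty)e_i}-1_{C+\RR e_i},
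\]
and the last term integrates to zero against $\rho$. Applying this for $i=1,\dots,d$ gives
\begin{equation}\label{eq:split}
\int_K\rho=\sum_\sigma\int_{K_\sigma}\rho .
\end{equation}

\noindent\textbf{Step 2: a partition of $K_\sigma$.}
By reflection it suffices to treat $\sigma=\mathbf 1$. We use the Kuhn--Tucker theorem in the following form. If some point of $K$ exceeds $x$ strictly in every coordinate, then a maximizer of a concave function $\psi$ on $\{y\in K:y\ge x\}$ maximizes $\psi(y)+\mu\cdot y$ on $K$ for some $\mu\ge0$.

Apply this first to $x=z$ and $\sum_i(3y_i-y_i^2)$. We obtain a smooth, strictly concave function $\psi$, with positive partial derivatives on the cube, whose maximizer $r$ on $K$ satisfies $r\ge z$. For $r_i<t<b_i$ let $\gamma^i(t)$ be the maximizer of $\psi$ on $\{y\in K:y_i\ge t\}$. It is unique and depends continuously on $t$. Its $i$-th coordinate is $t$, since otherwise it would be a local maximizer on $K$ and would equal $r$. We claim that, up to a null set, $K_{\mathbf 1}$ is the disjoint union of the sets
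\begin{equation}\label{eq:pieces}
\{x:\ x_j<r_j\text{ for all }j\},\qquad\{x:\ r_i<x_i<b_i,\ x_j<\gamma^i_j(x_i)\text{ for }j\ne i\},
\end{equation}
where $i=1,\dots,d$.

For $x\in K_{\mathbf 1}$ let $y(x)$ maximize $\psi$ on $\{y\in K:y\ge x\}$, and call $i$ \emph{tight} if $y_i(x)=x_i$. All sets in \eqref{eq:pieces} lie in $K_{\mathbf 1}$. On the first, $y(x)=r$ and no index is tight. On the $i$-th of the others, $y(x)=\gamma^i(x_i)$ and only $i$ is tight. So the sets are disjoint.

Now let $x$ be interior to $K_{\mathbf 1}$. By the Kuhn--Tucker theorem, $y(x)$ maximizes on $K$ the linear form with positive coefficient vector $\nabla\psi(y(x))+\mu$. Thus $y(x)\in O(K)$. If two indices $i\ne j$ are tight, then $(x_i,x_j)$ lies in a planar projection of $O(K)$, and this projection has area zero. So for almost every $x$ at most one index is tight.

By concavity, deleting constraints that are not tight does not change the maximizer. If no index is tight, then $y(x)=r$ and $x$ lies in the first set. If only $i$ is tight, then $y(x)$ maximizes $\psi$ subject to $y_i\ge x_i$ alone. Tightness forces $x_i\ge r_i$, and $x_i<b_i$ because $x$ is interior. Unless $x_i=r_i$, the point $x$ lies in the $i$-th set. This proves the claim.

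\smallskip
\noindent\textbf{Step 3: integration.}
For general $\sigma$ we obtain a point $r^\sigma\in K$ with $\sigma_i(r_i^\sigma-z_i)\ge0$ for all $i$, and curves $\gamma^{\sigma,i}:J_i^\sigma\to K$. Here $J_i^\sigma=(r_i^\sigma,b_i)$ if $\sigma_i=1$, and $J^\sigma_i=(a_i,r_i^\sigma)$ otherwise. The integrals of $\rho$ over two complementary half-lines parallel to an axis are opposite. Integrating over the pieces \eqref{eq:pieces} and their reflections, we get $\int_{K_\sigma}\rho=\sign(\sigma)\Phi_\sigma$, where
\[
\Phi_\sigma=G(r^\sigma)+\sum_i\sigma_i\int_{J_i^\sigma}\partial_iG(\gamma^{\sigma,i}(t))\dd t .
\]
The integrands lie in $[0,1]$ for almost every $t$, by hypothesis or by Lemma \ref{lem:basic}. On the cube, $G$ is nondecreasing and $1$-Lipschitz in each variable. Hence
\[
-\sum_{i:\,\sigma_i=-1}(z_i-a_i)\ \le\ \Phi_\sigma-G(z)\ \le\sum_{i:\,\sigma_i=1}(b_i-z_i).
\]
By \eqref{eq:split}, $\int_K\rho=\sum_\sigma\sign(\sigma)(\Phi_\sigma-G(z))$. For each $i$, exactly $2^{d-2}$ vectors $\sigma$ have prescribed values of both $\sign(\sigma)$ and $\sigma_i$. Summing the estimates gives
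\[
\Big|\int_K\rho\Big|\le2^{d-2}\sum_i\big((b_i-z_i)+(z_i-a_i)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Proposition \ref{prop:suff} shows that (3) implies (4), and (4) implies (1) and (2).

Assume (1) or (2). For small $\eps>0$ the set $K^\eps=K\cap[\eps,1-\eps]^d$ is a convex body. Apply Theorem \ref{thm:dual} and Lemma \ref{lem:local} to $K$ or to its complement. They show that $1_{K^\eps}$ is a signed sum of indicators of tubes of finite total length, so $\|1_{K^\eps}\|_*<\infty$. By Proposition \ref{prop:nec}, we may apply Proposition \ref{prop:suff} to $K^\eps$.

Let $G\in C_c^\infty(\RR^d)$ have $|\partial_iG|\le1$. We use Proposition \ref{prop:suff} for a function in $C_c^\infty(\RR^d)$ that equals $\frac12(G+\sum_ix_i)$ near the cube. This gives $|\int_{K^\eps}DG|\le d2^{d-1}$, uniformly in $\eps$. Letting $\eps\to0$ we get $\|1_K\|_*\le d2^{d-1}$, and Proposition \ref{prop:nec} yields (3).

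For a polytope, the normal cone of a face spans the orthogonal complement of that face. So it contains a vector without zero coordinates exactly when the face is parallel to no axis, and $O(K)$ is the union of such faces. If one of them has dimension at least two, then its two-dimensional faces are also parallel to no axis. This proves the last assertion.
\end{proof}

Convergence of the sums \eqref{eq:riemann} is far more restrictive than boundedness.

\begin{corollary}\label{cor:box}
Let $K\subseteq(0,1)^d$ be a convex body. Then $V_{Q^{(n)}}(K)$ has a finite limit for every $Q\in\cQ_d$ if and only if $K$ is a box.
\end{corollary}

\begin{proof}
Boxes have this property. Conversely, write $1_K=\sum_ks_k1_{\cB_k}$ as in Theorem \ref{thm:structure}(b). Let $I_k\subseteq[0,1]$ be a shortest side of $\cB_k$ and put $W_m=\bigcup_{k\ge m}I_k$, so that $\lambda(W_m)\to0$. By Lebesgue's density theorem, at every point outside a null set $Z$ the set $W_m$ has density zero for large $m$. Add to $Z$ the endpoints of all sides of all $\cB_k$.

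Suppose that no coordinate of $x$ lies in $Z$. For large $m$, the set $\bigcup_{k\ge m}\cB_k$ has density zero at $x$, while the earlier terms of the series are constant near $x$. So $K$ has density $0$ or $1$ at $x$. At a boundary point of a convex body the density lies in $(0,\frac12]$. Hence $\partial K\subseteq\bigcup_i\{x_i\in Z\}$.

By the coarea formula on $\partial K$, the normal is $\pm e_i$ at almost every boundary point with $x_i\in Z$, with respect to surface measure. A convex body is the intersection of supporting half-spaces chosen at any dense set of its boundary points. Thus $K$ is a box.
\end{proof}

\subsection{Largest bounded mass problem}\label{sub:sharp}
By Theorem \ref{thm:convex}, a finite extreme mass of a convex body is at most $d2^{d-2}$ in absolute value. Boxes stay within $2^{d-2}$ by Lemma \ref{lem:basic}, but thin neighbourhoods of a suitable diagonal nearly reach the bound.

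\begin{theorem}\label{thm:sharp}
There are convex polytopes $K_d\subseteq(0,1)^d$ with finite extreme masses such that, as $d\to\infty$, both $\Vu(K_d)$ and $-\Vl(K_d)$ are at least $(1-O(d^{-1/2}))\,d2^{d-2}$.
\end{theorem}

\begin{proof}
Let $d\ge6$ and $m=\lfloor d/2\rfloor$, and let $v\in\{-1,1\}^d$ have exactly $m$ negative entries. For small $\delta>0$ put
\[
K=\{\tfrac12\mathbf 1+sv:\ |s|\le\tfrac12-2\delta\}+[-\delta,\delta]^d,\qquad L_\sigma(s)=\tfrac12\mathbf 1+\delta\sigma+sv .
\]
The body $K$ is swept out by a moving cube with vertices $L_\sigma(s)$. Up to a null set, it is the disjoint union of the initial cube and the $d$ tubes swept out by the front faces. So its extreme masses are finite. Integrating over these pieces shows that, for smooth $G$ vanishing at the vertices of the initial cube,
\begin{equation}\label{eq:sweep}
\int_KDG=\sum_\sigma\sign(\sigma)\sum_{i:\,\sigma_i=v_i}v_i\int_{|s|\le1/2-2\delta}\partial_iG(L_\sigma(s))\dd s .
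\end{equation}
The lines $L_\sigma$ are pairwise disjoint, except that $L_v$ and $L_{-v}$ coincide. Near $K$ we have $x_jx_k\le\frac13$ whenever $v_j=-v_k$. Hence $0<\partial_i\Pi\le\kappa:=3^{1-m}$ there.

Fix $\tau\in\{-1,1\}$ and put $\tau_\sigma=\tau\sign(\sigma)$. Let $I_\sigma$ be a largest subset of $\{i:\sigma_i=\tau_\sigma\}$ containing equally many indices with $v_i=1$ and with $v_i=-1$, say $m_\sigma$ of each. Note that $m_v=m_{-v}=0$. The vector $\theta_\sigma=(1-2\kappa)\sum_{i\in I_\sigma}e_i$ is orthogonal to $v$.

For $\sigma\ne\pm v$ choose a smooth $\chi_\sigma$ with values in $[0,1]$, equal to $1$ at $L_\sigma(s)$ for $|s|\le\frac12-3\delta$, and supported in a thin neighbourhood of this segment. We take the supports disjoint and inside the open cube, away from the other lines and from the initial vertices. Define
\[
G(x)=\eta\sum_{\sigma\ne\pm v}\chi_\sigma(x)\tanh\frac{\theta_\sigma\cdot(x-L_\sigma(0))}{\eta},\qquad Q=\Pi+G .
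\]
On the support of $\chi_\sigma$, the gradient of $G$ is within $O(\eta)$ of the segment from $0$ to $\theta_\sigma$. For small $\eta>0$, all partial derivatives of $Q$ therefore lie in $[0,1]$, and $Q\in\cR_d$. On $L_\sigma$ we have exactly $\nabla G=\chi_\sigma\theta_\sigma$. The sum of $v_i$ over the indices $i\in I_\sigma$ with $\sigma_i=v_i$ is $\tau_\sigma m_\sigma$. So \eqref{eq:sweep} gives
\[
\tau\big(V_Q(K)-\lambda(K)\big)\ge(1-2\kappa)(1-6\delta)\sum_\sigma m_\sigma .
\]
Put $S_\pm=\sum_{i:\,v_i=\pm1}\sigma_i$. Then $m_\sigma\ge\frac12\big(m-(S_+^2+S_-^2)^{1/2}\big)$, and the mean of $S_+^2+S_-^2$ over $\sigma$ is $d$. By the Cauchy--Schwarz inequality,
\[
\sum_\sigma m_\sigma\ge2^{d-1}(m-\sqrt d)\ge2^{d-2}(d-1-2\sqrt d).
\]
Taking $\delta\le1/d$ and both values of $\tau$ proves the theorem.
\end{proof}

\subsection{Concluding remarks}
Theorem \ref{thm:dual} describes how much of probability theory survives for quasi-copulas. Every lower bound on the mass of a set that holds for all regular quasi-copulas follows, by cutting and reassembling, from two facts: the margins are uniform, and basic sets have nonnegative mass.

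Three questions remain. Theorem \ref{thm:structure} concerns sets with closure in the open cube, and we have not characterized convergence for sets that reach its boundary. The best constant in place of $d2^{d-2}$ is determined here only asymptotically. Finally, one can pose the same problems for the supermodular and $k$-dimensionally increasing quasi-copulas mentioned in \cite{BOVZ}. Their grid constraints involve more than two values at a time, so the integrality argument of Proposition \ref{prop:grid} does not apply.

\begin{thebibliography}{99}
\bibitem{ANS} C. Alsina, R. B. Nelsen, B. Schweizer, On the characterization of a class of binary operations on distribution functions, Statist. Probab. Lett. 17 (1993).
\bibitem{An} J. Ansari, On a version of a multivariate integration by parts formula for Lebesgue integrals, arXiv:2203.06772.
\bibitem{AMB} J. J. Arias-Garc\'ia, R. Mesiar, B. De Baets, A hitchhiker's guide to quasi-copulas, Fuzzy Sets Syst. 393 (2020).
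\bibitem{BOVZ} M. Bel\v sak, M. Omladi\v c, M. Vuk, A. Zalar, Extreme values of the mass distribution associated with $d$-quasi-copulas via linear programming, arXiv:2410.19339.
\bibitem{BCL} H. Brezis, J.-M. Coron, E. H. Lieb, Harmonic maps with defects, Comm. Math. Phys. 107 (1986).
\bibitem{CW} B. C\^ot\'e, R. Wang, The upper copula capacity, arXiv:2611.25237.
\bibitem{CDW} M. C\'uth, M. Doucha, P. Wojtaszczyk, On the structure of Lipschitz-free spaces, Proc. Amer. Math. Soc. 144 (2016); numbering as in arXiv:1505.07209.
\bibitem{DDU} B. De Baets, H. De Meyer, M. \'Ubeda-Flores, Extremes of the mass distribution associated with a trivariate quasi-copula, C. R. Acad. Sci. Paris, Ser. I 344 (2007), 587--590.
\bibitem{DKS} G. Dolinar, B. Kuzma, N. Stopar, Quasi-copulas as linear combinations of copulas, arXiv:2311.03870.
\bibitem{FRU} J. Fern\'andez-S\'anchez, J. A. Rodr\'iguez-Lallena, M. \'Ubeda-Flores, Bivariate quasi-copulas and doubly stochastic signed measures, Fuzzy Sets Syst. 168 (2011).
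\bibitem{Kec} A. S. Kechris, Classical Descriptive Set Theory, Springer, 1995.
\bibitem{Ke} H. G. Kellerer, Duality theorems for marginal problems, Z. Wahrsch. Verw. Gebiete 67 (1984).
\bibitem{LP} T. Lux, A. Papapantoleon, Improved Fr\'echet--Hoeffding bounds on $d$-copulas and applications in model-free finance, arXiv:1602.08894.
\bibitem{NQRU02} R. B. Nelsen, J. J. Quesada-Molina, J. A. Rodr\'iguez-Lallena, M. \'Ubeda-Flores, Some new properties of quasi-copulas, in: Distributions with Given Marginals and Statistical Modelling, Kluwer, 2002.
\bibitem{NQRU10} R. B. Nelsen, J. J. Quesada-Molina, J. A. Rodr\'iguez-Lallena, M. \'Ubeda-Flores, Quasi-copulas and signed measures, Fuzzy Sets Syst. 161 (2010).
\bibitem{OVZ} M. Omladi\v c, M. Vuk, A. Zalar, Extreme mass distributions for quasi-copulas, preprint, 2025.
\bibitem{Po} A. C. Ponce, On the distributions of the form $\sum_i(\delta_{p_i}-\delta_{n_i})$, J. Funct. Anal. 210 (2004).
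\bibitem{Sch} A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.
\bibitem{St} N. Stopar, Bivariate measure-inducing quasi-copulas, arXiv:2404.04560.
\bibitem{Ta} P. Tankov, Improved Fr\'echet bounds and model-free pricing of multi-asset options, arXiv:1004.4153.
\bibitem{UF} M. \'Ubeda-Flores, Extreme values of the mass distribution associated with a tetravariate quasi-copula, Fuzzy Sets Syst. (2023).
\end{thebibliography}

\end{document}
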